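# What HardFlow Samples: The Exact Law and the Optimal Accuracy of Training-Free Hard-Constrained Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training-free samplers such as HardFlow force a pretrained flow-matching model to satisfy hard constraints by correcting its predicted terminal state at every step. The outputs are feasible by construction, but feasibility says nothing about how they are distributed. We settle the distributional question for Lipschitz velocity fields, without assuming log-concavity. For $k$ linear equality constraints, we compute the continuous-time output law of HardFlow exactly. Its density lies within a factor $e^{\pm 2kL}$ of the true conditional density, where $L$ is the Lipschitz constant. For inequality constraints, HardFlow can diverge as the time grid is refined, and we repair this with one memory vector. For any convex constraints and convex cost that depend on $k$ linear features, the repaired sampler converges, for every seed, to a point within $6(1+L)e^L\sqrt k$ of what a model retrained on the constrained distribution would generate. Neither bound depends on the ambient dimension or on how rare the feasible set is, and the sampler uses no network Jacobians. Finally, it is NP-hard to improve on the order $\sqrt k$, to remove the exponential dependence of the density ratio on $k$, or to drop convexity.

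**Index Terms.** Flow matching, constrained sampling, training-free guidance, information projection, saddle-point approximation, computational hardness.

## I. Introduction

A pretrained flow-matching model [2] is often deployed under requirements that were unknown at training time, such as state bounds, boundary conditions or measurements. Li, Alim and Azizan [1] ask three things of a sampler in this setting: its outputs should be feasible, have low cost, and remain faithful to the learned distribution. Their algorithm, HardFlow, predicts the terminal state by the posterior mean, moves that prediction into the feasible set, and maps the correction back by one fixed-point step. They prove feasibility and bound the errors in a control objective. Fidelity is encouraged by a penalty on control effort, but no guarantee for the output distribution is given.

The natural benchmark for fidelity is the model obtained by retraining on feasible data. Matching it is hardest when feasible samples are rare, which is when a constrained sampler is most needed. For example, take two standard Gaussian coordinates with correlation $1/2$ and impose $x_2=b$. Conditioning moves the mean of $x_1$ to $b/2$, while projecting the finished sample leaves it at zero. The error of projection grows without bound in $b$, even though there is only one constraint.

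We show that correcting the posterior mean avoids this problem. The unavoidable error is governed by the number of constrained directions, and rarity affects only the number of steps. The reason is that HardFlow's corrections are not scaled by the step size. On a fine grid they accumulate into a Lagrange multiplier, which tilts the denoising posterior until its mean is feasible. The tilt accounts for the entire large-deviation effect of conditioning and leaves only a $k$-dimensional volume factor.

Our contributions are as follows.

- **The exact law.** For linear equality constraints, the true conditional law is HardFlow's limiting law reweighted by a $k$-dimensional partial divergence of the velocity field (Theorem 2). The weights are bounded, so no region is over- or under-sampled by more than a factor $e^{2kL}$.
- **Convex constraints and costs.** On a half-line, HardFlow's output grows at least like $N^{1/3}$ in the number of steps $N$ (Proposition 1). With one memory vector, it instead tracks the retrained model to within $O(\sqrt k)$, seed by seed (Theorem 3). We give a finite-step bound that also covers model error (Theorem 1).
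- **Optimality.** For one explicit family of models with bounded $L$, no polynomial-time algorithm achieves Wasserstein error $c\sqrt k$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 4). The best accuracy of efficient hard-constrained sampling in this setting is therefore $\Theta(\sqrt k)$.

## II. Related Work

**Posterior-mean corrections.** For linear equations, HardFlow's correction is the null-space correction of DDNM [3]. Dual variables have been added to diffusion and flow samplers in [4], [5]. Our memory vector is of this kind, and is closest to Dykstra's correction [6]. We claim its analysis, and the scaling that makes the analysis work, but not the idea of keeping a dual variable.

**Bias of training-free samplers.** Aghapour, Bayraktar and Cohen [7] study a stochastic sampler that uses the unconditional tangential score. They bound its pathwise error by a conditional mutual information, a quantity that averages over the constraint value. Xu et al. [8] bound the bias of a corrected flow by its distance to an exact corrector, and show that plug-in guidance can misweight modes. Our Proposition 2 bounds such a distance from the pretrained model alone, uniformly over constraints.

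The closest result to Theorem 2 is due to Porteous et al. [9], who express the bias of diffusion posterior sampling by a Feynman–Kac formula along a surrogate density path; see also [10]. We use the same principle with a different surrogate. Their reaction term involves derivatives of the reward and blows up in the hard-constraint limit. Ours is bounded by $kL$.

**Exact methods and hardness.** Conditional laws can be approached with many particles [11] or by learning a guidance function [12]. Posterior sampling is intractable in general [13], [14]. Moitra, Risteski and Rohatgi [15] show that linear tilts can be sampled by shifting the argument of the score, a fact that underlies our interpretation of HardFlow. They also prove hardness for rank-one quadratic tilts of the discrete cube. Our reduction follows their use of the cube and of rounding. It differs in keeping the velocity Lipschitz and in giving a quantitative lower bound that an algorithm matches.

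**Tools.** We draw on saddle-point approximation [16], information projection [17], and the covariance identity of stochastic localization [18], [19].

## III. Background

Let $X_0\sim\mathcal N(0,I_d)$ and $X_1\sim\mu$ be independent, and let $X_t=tX_1+(1-t)X_0$ have density $p_t$. This is the scheduler used in the experiments of [1]. Write

$$\beta=1-t,\qquad s=t^2/\beta^2,\qquad \gamma=\beta^2/t,$$

with subscripts when the time needs to be shown. The velocity field is $v_t(x)=\mathbb E[X_1-X_0\mid X_t=x]$, and it satisfies $\partial_tp_t+\nabla\cdot(p_tv_t)=0$.

Define

$$\Lambda_s(\theta)=\log\int e^{\theta\cdot y-s|y|^2/2}\mu(dy),\qquad \mu_{s,\theta}(dy)=e^{\theta\cdot y-s|y|^2/2-\Lambda_s(\theta)}\mu(dy).$$

The tilt $\mu_{s,\theta}$ has covariance $\Sigma_s=\nabla^2\Lambda_s$. We write $\Lambda_s^*$ for the convex conjugate of $\Lambda_s$. By Bayes' rule, the law of $X_1$ given $X_t=x$ is $\mu_{s,x/\gamma}$. The posterior mean $M_t$ and its Jacobian $H_t$ therefore satisfy

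$$M_t(x)=x+\beta v_t(x)=\nabla\Lambda_s(x/\gamma),\qquad H_t=I+\beta\nabla v_t=\Sigma_s/\gamma. \tag{1}$$

In particular, $\nabla v_t$ is symmetric and commutes with $H_t$. We also have

$$p_t(x)=(2\pi\beta^2)^{-d/2}\exp\Big(-\frac{|x|^2}{2\beta^2}+\Lambda_s(x/\gamma)\Big). \tag{2}$$

## IV. Problem Formulation

**Assumption 1 (Model).** The law $\mu$ has a finite second moment and a bounded, continuous, positive density $p$. For some $L\ge1$, the field $v_t$ is $L$-Lipschitz for all $t\in(0,1)$.

The assumption concerns only the unconstrained model. It holds for finite Gaussian mixtures with a common nondegenerate covariance. It is preserved under products with no increase in $L$, so it allows exponentially many modes.

**Assumption 2 (Task).** For a matrix $A\in\mathbb R^{k\times d}$ with orthonormal rows, the feasible set is $S=\{x:Ax\in S_0\}$ and the cost is $C(x)=C_0(Ax)$. Here $S_0$ is nonempty, closed and convex, and $C_0:\mathbb R^k\to\mathbb R$ is convex. The cost attains its minimum over $S$ at a point $y^\circ$.

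Any number of inequalities in the $k$ features is allowed, and $S$ may have empty interior. Let $g=C$ on $S$ and $g=+\infty$ elsewhere. Both assumptions are in force throughout.

**Problem 1 (Constrained sampling).** Using evaluations of $v_t$, sample from the law $\mu^g$ whose density, with respect to volume on the affine hull of $S$, is proportional to $e^{-g}p$.

For $C=0$ this is the conditional law, written $\mu^S$. If $\mu(S)>0$, then $\mu^g$ minimizes $\mathbb E_\nu C+\mathrm{KL}(\nu\|\mu)$ among laws $\nu$ on $S$, so it expresses all three goals of [1]. The *retrained model* is the flow of Section III with $\mu^g$ in place of $\mu$. We write $M_t^g$ for its posterior mean and $T^g(\xi)$ for its output from the seed $\xi$. The appendix shows that these objects are well defined.

**Lemma 1 (Regularity).** There is $K=K(L)$ such that, for all $t\in[0,1)$,

$$K^{-1}\beta^2I\preceq\Sigma_s\preceq K\beta^2I,\qquad K^{-1}tI\preceq H_t\preceq KtI,$$

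$$|v_t(x)|+|\partial_tM_t(x)|\le K\big(d+|\mathbb EX_1|+|x|\big).$$

Moreover, $\Lambda_s(\theta)$ is smooth on $[0,\infty)\times\mathbb R^d$.

## V. Algorithm Design

The retrained model requires the whole denoising posterior to be supported on $S$. We relax this to a requirement on its mean.

**Problem 2 (Information projection).** Given $t$ and $z$, put $\theta=tz/\beta^2$ and minimize $\mathrm{KL}(\nu\|\mu_{s,\theta})+g(\mathbb E_\nu X)$ over probability laws $\nu$.

Among laws with a given mean, a linear tilt minimizes the relative entropy. The mean of the minimizer is therefore

$$Y_t(z)=\arg\min_y\big\{\Lambda_s^*(y)+g(y)-\theta\cdot y\big\}. \tag{3}$$

For $t>0$ it is characterized by

$$Y_t(z)=M_t(z-\gamma\lambda),\qquad \lambda\in\partial g(Y_t(z)). \tag{4}$$

Thus $Y_t(z)$ is the pretrained prediction at a displaced state. Using it as a denoiser gives the *projected flow*

$$\dot z=\frac{Y_t(z)-z}{\beta},\qquad z(0)=\xi. \tag{5}$$

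**Lemma 2 (Stability).** The map $Y_t(z)$ is continuous in $t\in[0,1)$ and $(1+\beta L)$-Lipschitz in $z$. If $\lambda\in\partial g(y)$, then

$$|y-Y_t(z)|\le K\,|y-\nabla\Lambda_s(\theta-\lambda)|, \tag{6}$$

where $\nabla\Lambda_s(\theta-\lambda)=M_t(z-\gamma\lambda)$ for $t>0$. Suppose that $z'$ solves (5) with $Y_t(z')+e(t)$ in place of $Y_t(z')$, and agrees with an exact solution $z$ at time $t_0$. Then

$$|z'(t)-z(t)|\le e^L\int_{t_0}^t\frac{|e(r)|}{1-r}\,dr. \tag{7}$$

Algorithm 1 follows (5) without an inner loop. It stores the displacement $q=\gamma\lambda$ and updates it once per step. It uses the gain

$$\kappa_t=\frac{t}{1+a(1-t)},\qquad a\ge0.$$

We call $a$ *admissible* if $\varrho:=\sup_{t,x}\kappa_t\|H_t(x)\|<2$. By (1), $a=L$ is always admissible.

> **Algorithm 1: HardFlow with memory**
>
> **Input:** velocity field $v$, set $S$, cost $C$, seed $\xi$, damping $a$, number of steps $N$.
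>
> Set $h=1/N$, $t_i=ih$, $x_0=\xi$ and $q_0=0$. A subscript $i$ means evaluation at $t_i$. For $i=1,\dots,N$:
>
> 1. Set $\bar x_i=x_{i-1}+h\,v_{i-1}(x_{i-1})$ and $\bar q_i=(\beta_i/\beta_{i-1})\,q_{i-1}$.
> 2. Set $\bar y_i=\bar x_i+\beta_iv_i(\bar x_i)$, with $\bar y_N=\bar x_N$.
> 3. Solve $\hat y_i=\arg\min_{y\in S}\ \gamma_iC(y)+\frac{\kappa_i}{2}\,|y-\bar y_i-\bar q_i/\kappa_i|^2$.
> 4. Set $x_i=\bar x_i+\kappa_i(\hat y_i-\bar y_i)$ and $q_i=\bar q_i-\kappa_i(\hat y_i-\bar y_i)$.
>
> **Output:** $x_N$.

The output is always feasible, since $x_N=\hat y_N$. As in HardFlow, a step uses two forward evaluations and one subproblem that does not involve the network. With $a=0$, the algorithm differs from HardFlow only in the term $\bar q_i$ and the weight on $C$.

**Remark 1.** If $S$ is affine and $C=0$, then $\bar q_i$ is normal to $S$ and has no effect on Step 3. For $a=0$, Algorithm 1 is then exactly Algorithm 1 of [1]. The choice $a=0$ is admissible when $L\le5$, by (1). It is also admissible for log-concave $\mu$, since $tH_t=s\Sigma_s\preceq I$ by the Brascamp–Lieb inequality [20]. In general, it asks for a uniform margin in the bound $tH_t\prec2I$, which is part of the contraction hypothesis of [1, Theorem 3].

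For inequalities the memory matters. Without it, an early correction is never withdrawn and is amplified by the flow. In control terms, this is integrator windup.

**Proposition 1 (Windup).** Let $\mu=\mathcal N(0,1)$, $C=0$ and $S=[b,\infty)$ with $b>0$. For $N\ge2$, HardFlow without memory returns

$$x_N\ge bN^{1/3}/44-3|\xi|.$$

If corrections are activated only from $t=1/2$ onward, then $\liminf_{N\to\infty}x_N\ge\sqrt2\,b$.

The true conditional mean in this example is at most $b+1/b$. Delayed activation, the default in [1], thus still leaves an error linear in $b$.

## VI. Theoretical Analysis

We first show that the algorithm converges to the projected flow. We then identify what that flow samples, and finally prove that its accuracy is optimal in order. All proofs are in the appendix.

**Theorem 1 (Convergence).** For every $\xi$, the solution of (5) has a limit $\Psi(\xi)\in S$ as $t\to1$. Let $a$ be admissible and $N\ge32$. Run Algorithm 1 with any field $v'$ satisfying $\sup_{t,x}|v'_t(x)-v_t(x)|\le\varepsilon$. Then

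$$|x_N-\Psi(\xi)|\le K\big(\varepsilon+RN^{-1/5}\big),\qquad R=d+|\xi|+|\mathbb EX_1-y^\circ|,$$

where $K$ depends only on $L$, $a$ and $\varrho$.

Now let $S=\{Ax=b\}$ and $C=0$. Let $x(t)=M_t^{-1}(Y_t(z(t)))$ be the displaced state in (4). Let $P_t$ be the orthogonal projector onto the $k$-dimensional range of $H_t(x(t))^{1/2}A^\top$. Define

$$J(\xi)=\exp\Big(-\int_0^1\operatorname{tr}\big[P_t\nabla v_t(x(t))\big]dt\Big)\in[e^{-kL},e^{kL}],$$

and let $\mathcal I(b)=\sup_{\lambda\in\mathbb R^k}\{\lambda\cdot b-\log\mathbb Ee^{\lambda\cdot AX_1}\}$ be the Cramér rate of the constraint.

**Theorem 2 (The law of HardFlow).** For $\xi\sim\mathcal N(0,I_d)$ and every measurable $\varphi\ge0$,

$$\int_S\varphi\,p\;d\mathrm{vol}=(2\pi)^{-k/2}e^{-\mathcal I(b)}\,\mathbb E\big[\varphi(\Psi(\xi))\,J(\xi)\big]. \tag{8}$$

Consequently, for every $d$, $A$ and $b$,

$$e^{-2kL}\mu^S\le\operatorname{Law}(\Psi(\xi))\le e^{2kL}\mu^S. \tag{9}$$

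**Remark 2.** The rarity of the constraint sits in the factor $e^{-\mathcal I(b)}$, which cancels on normalization. Accepting $\Psi(\xi)$ with probability $e^{-kL}J(\xi)$ gives an exact conditional sample after at most $e^{2kL}$ runs on average. For Gaussian data $J$ is constant, so no reweighting is needed.

The next result is the main estimate. Its proof applies (8) to each denoising posterior and integrates over the slices of $S$.

**Proposition 2 (Denoiser error).** For every task satisfying Assumption 2, every $t\in(0,1)$ and every $z$,

$$|M_t^g(z)-Y_t(z)|\le\beta(1+\beta L)\sqrt{8k/t}.$$

If $\mu$ is also $\alpha$-strongly log-concave, the left side is at most $2\sqrt{(k+1)/(\alpha+s)}$.

**Theorem 3 (Agreement with retraining).** For every task satisfying Assumption 2 and every seed $\xi$,

$$|\Psi(\xi)-T^g(\xi)|\le6(1+L)e^L\sqrt k. \tag{10}$$

If $\mu$ is also $\alpha$-strongly log-concave, the right side can be replaced by $\pi\sqrt{(k+1)/\alpha}$, whatever the value of $L$. In the setting of Theorem 1 with a standard Gaussian seed,

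$$W_2\big(\operatorname{Law}(x_N),\mu^g\big)\le6(1+L)e^L\sqrt k+K\varepsilon+K\big(d+|\mathbb EX_1-y^\circ|\big)N^{-1/5}. \tag{11}$$

**Remark 3.** When $C=0$, we may take $y^\circ$ to be the point of $S$ nearest to $\mathbb EX_1$. Lemma 1 makes $\mu$ sub-Gaussian, so $|\mathbb EX_1-y^\circ|^2\le2K\log(1/\mu(S))$. A number of steps polynomial in $d$ and $\log(1/\mu(S))$ therefore suffices. Filtering would need $1/\mu(S)$ runs on average.

For the lower bound, consider

$$\mu_d=\big(\tfrac12\mathcal N(-1,\eta^2)+\tfrac12\mathcal N(1,\eta^2)\big)^{\otimes d}.$$

Its velocity field acts coordinatewise and has a closed form.

**Theorem 4 (Optimality).** There is an absolute constant $\eta>0$ such that $\mu_d$ satisfies Assumption 1 with $L$ independent of $d$, and the following hold unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

(i) No randomized polynomial-time algorithm can, for every affine $S$ given by $k$ independent equations with coefficients in $\{0,\pm1\}$, output a law within $W_1$-distance $\eta\sqrt k$ of $\mu_d^S$. This remains true if the output need only be that close to some probability law $\nu\le e^k\mu_d^S$.

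(ii) If $S$ may be a union of two disjoint affine subspaces of equal dimension, then no such algorithm achieves a $W_1$ error bounded by any fixed polynomial in $d$. Here conditioning is with respect to volume on $S$.

**Remark 4.** Part (i) matches the order in $k$ of both (10) and the exponent in (9). The hard instances have $d\le3k$. Adding unconstrained coordinates makes $d$ any larger fixed power of $k$. Part (ii) shows that the convexity in Assumption 2 cannot simply be dropped.

## VII. Limitations and Future Work

The results are most informative when $k\ll d$ or when the feasible set is far from typical data. For a typical observation with $k$ comparable to $d$, the bound $\sqrt k$ is of the same order as the spread of the data. Theorem 4 shows that this is unavoidable in the worst case.

We do not claim that the dependence on $L$ or the rate $N^{-1/5}$ is sharp, and the rate does not explain performance at ten steps. Model error is measured uniformly because the sampler visits states that are atypical under training. Nonconvex constraints, including the obstacles in [1], are not covered, and by Theorem 4(ii) a comparable guarantee for them needs additional structure. We report no experiments.

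## VIII. Conclusion

Repeatedly correcting the posterior mean computes an information projection of the denoising posterior, provided that past corrections can be withdrawn. For linear equations this gives the output law of HardFlow exactly. For convex constraints and costs it gives a Jacobian-free sampler that stays within $O(\sqrt k)$ of retraining, however rare the feasible set is. No efficient algorithm achieves a better order unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

## Appendix: Proofs for Theoretical Results

The constant $K$ may change from line to line. It depends only on $L$, and in Section D also on $a$ and $\varrho$.

### A. Proof of Lemma 1

By (1), for $t>0$,

$$\gamma(1-\beta L)I\preceq\Sigma_s\preceq\gamma(1+\beta L)I. \tag{12}$$

This gives the covariance bounds for $t\ge t^*:=1-1/(2L)$.

Fix $0<t<t^*$ and $\theta$. Draw $X\sim\mu_{s,\theta}$ and observe $\theta_r=\theta+(r-s)X+B_{r-s}$ for $r\ge s$, where $B$ is an independent Brownian motion. The posterior of $X$ at time $r$ is $\mu_{r,\theta_r}$. The covariance identity of stochastic localization [18], [19] states that

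$$\frac{d}{dr}\mathbb E\Sigma_r(\theta_r)=-\mathbb E\big[\Sigma_r(\theta_r)^2\big].$$

For a unit vector $e$, the function $f(r)=\mathbb E[e^\top\Sigma_re]$ thus satisfies $-\gamma(1+\beta L)f\le f'\le0$, with $\gamma,\beta$ taken at the time corresponding to $r$. Since $\gamma\,ds=2\,dt/\beta$, the integral of $\gamma(1+\beta L)$ up to $s^*=s(t^*)$ is at most $2\log(2L)+2L$. Hence $f(s^*)\le f(s)\le Kf(s^*)$, which proves the covariance bounds for all $t>0$.

It follows that $\Lambda_s(\theta)\le\Lambda_s(0)+\theta\cdot\nabla\Lambda_s(0)+K|\theta|^2/2$. Letting $s\downarrow0$ shows that $\mu$ is sub-Gaussian. So $\Lambda$ is smooth up to $s=0$, and the bounds extend there. The bounds on $H_t$ follow from (1).

Next,

$$|v_t(x)|\le\mathbb E|v_t(X_t)|+L\,\mathbb E|x-X_t|\le K(\sqrt d+|\mathbb EX_1|+|x|).$$

Differentiating (1) gives

$$\partial_tM_t(x)=\beta^{-2}\Sigma_s\,(x-2tv_t(x))-t\beta^{-3}\,\mathbb E\big[\tilde X|\tilde X|^2\big],$$

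where $\tilde X$ is the centered posterior variable. Every linear tilt of the posterior has covariance at most $K\beta^2I$, so $\tilde X$ is sub-Gaussian with variance proxy $K\beta^2$. Hölder's inequality, applied to each coordinate in $|\tilde X|^2$, gives $|\mathbb E[\tilde X|\tilde X|^2]|\le Kd\beta^3$. This proves the last bound. ∎

### B. Proof of Lemma 2

By (12), the objective in (3) is strongly convex with modulus $1/(\gamma(1+\beta L))$. This gives the Lipschitz bound.

If $\lambda\in\partial g(y)$, the objective has at $y$ the subgradient

$$\nabla\Lambda_s^*(y)-(\theta-\lambda)=\nabla\Lambda_s^*(y)-\nabla\Lambda_s^*\big(\nabla\Lambda_s(\theta-\lambda)\big).$$

By Lemma 1, $\nabla\Lambda_s^*$ is $K/\beta^2$-Lipschitz and the objective is $1/(K\beta^2)$-strongly convex. This gives (6). Applying (6) to the optimal pair $(y,\lambda)$ at a fixed nearby time gives continuity in $t$.

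Finally, $\frac{d}{dt}|z'-z|\le L|z'-z|+|e|/\beta$, and Grönwall's inequality gives (7). ∎

### C. Proof of Proposition 1

Put $n_t^2=t^2+\beta^2\ge1/2$. Then $M_t(x)=tx/n_t^2$ and $v_t(x)=(\dot n_t/n_t)x$, with $|\dot n_t/n_t|\le1$. HardFlow reads

$$x_i=c_ix_{i-1}+u_i,\qquad c_i\in[1-h,1+h],\qquad u_i=t_i\big(b-M_i(\bar x_i)\big)_+.$$

Products of consecutive $c_i$ lie in $[1/4,e]$. Let $U=\sum_iu_i$. For $i\le N^{2/3}$ we have $M_i(\bar x_i)\le2eN^{-1/3}(|\xi|+U)$.

If this bound exceeds $b/2$, then $|\xi|+U\ge bN^{1/3}/11$. Otherwise $u_i\ge t_ib/2$ for all these $i$, so $U\ge bN^{1/3}/8$. In both cases,

$$x_N\ge U/4-e|\xi|\ge bN^{1/3}/44-3|\xi|.$$

Now suppose that corrections start at $t=1/2$. The state at that time has magnitude at most $e|\xi|$. Afterwards, $x_i\ge(1-t_i^2/n_i^2)c_ix_{i-1}+t_ib$. Over any fixed number of steps, this increasing affine map tends to $x\mapsto(x+b)/2$ as $N\to\infty$. After $j$ steps the state therefore has lower limit at least $b-2^{-j}(b+e|\xi|)$. Later corrections are nonnegative, and the product of the remaining $c_i$ tends to $n_1/n_{1/2}=\sqrt2$. Let $j\to\infty$. ∎

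### D. Proof of Theorem 1

Translating the data and the task by $-y^\circ$ translates $x_i$ by $-t_iy^\circ$ and $z(t)$ by $-ty^\circ$. We may therefore assume $y^\circ=0$, so that $0\in\partial g(0)$.

We use three elementary facts. First, Lemma 1, admissibility and (1) give

$$r_t:=\sup_x\|I-\kappa_tH_t(x)\|\le\min\{1-t^2/K,\ K\beta\}. \tag{13}$$

Second, let $F$ be a proximal map or its complement $I-\operatorname{prox}$. Then

$$F(u)-F(u')=P(u-u')\quad\text{for some symmetric }0\preceq P\preceq I. \tag{14}$$

Indeed, $f=F(u)-F(u')$ satisfies $f\cdot(u-u')\ge|f|^2$, so we can take $P=ff^\top/(f\cdot(u-u'))$, or $P=0$ if $f=0$.

Third, suppose that $u_0=0$ and $0\le u_i\le(1-ct_i^2)u_{i-1}+f_i$, with $0<c\le1$ and $f_i\ge0$. Unrolling the recursion and splitting the sum at $i/2$ gives

$$u_i\le\frac4{ct_i^2}\max_{i/2\le l\le i}f_l+e^{-c\,i\,t_i^2/8}\sum_{l<i/2}f_l. \tag{15}$$

In particular, $f_l=t_l$ gives $u_i\le K/t_i$.

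Put $z_i=x_i+q_i=\bar x_i+\bar q_i$, $m_i=M_i(x_i)$ and $E_i=\bar x_i-\kappa_i\bar y_i$. The algorithm implies

$$z_{i+1}=z_i+\frac h{\beta_i}(m_i-z_i)=z_i+h\,v_i(x_i)-\frac h{\beta_i}q_i. \tag{16}$$

For $1\le i<N$, let $\operatorname{prox}_i$ be the proximal map of $(\gamma_i/\kappa_i)g$, and set $Q_i(u)=u-\kappa_i\operatorname{prox}_i(u/\kappa_i)$. This map satisfies (14), and

$$q_i=Q_i(z_i-E_i)=\gamma_i\lambda_i,\qquad\lambda_i\in\partial g(\hat y_i). \tag{17}$$

At the last step, $z_N=m_{N-1}$ and $x_N$ is the projection of $z_N$ onto $S$.

**Step 1: Two runs stay close.** Compare the run with $(v,\xi)$ to a run with $(v',\xi')$, where $|v-v'|\le\varepsilon$. Write $\Delta$ for differences, and put $Z_i=\varepsilon+\max_{l\le i}|\Delta z_l|$. For an average $\bar H$ of $H_i$ along a segment,

$$|\Delta E_i-(I-\kappa_i\bar H)\Delta\bar x_i|\le\kappa_i\beta_i\varepsilon. \tag{18}$$

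Since $\Delta\bar x_i=\Delta z_i-\Delta\bar q_i$, equations (13), (17) and (18) give

$$|\Delta q_i|\le(1-t_i^2/K)|\Delta q_{i-1}|+Kt_iZ_i.$$

Thus $|\Delta q_i|\le KZ_i/t_i$ by (15). As $M_i$ is $Kt_i$-Lipschitz, $|\Delta m_i|\le KZ_i$. For $t_i\le3/4$, the first form of (16) then gives $Z_{i+1}\le(1+Kh)Z_i$.

For $3/4<t_i<1$, we have $|\Delta x_i|+|\Delta\bar x_i|\le KZ_i$. Hence $|\Delta E_i|\le K\beta_iZ_i$ by (13) and (18). Write $\Delta q_i=P(\Delta z_i-\Delta E_i)$ using (14). Since $h\le\beta_i$, the second form of (16) gives

$$|\Delta z_{i+1}|\le\big|(I-hP/\beta_i)\Delta z_i\big|+KhZ_i\le(1+Kh)Z_i.$$

Therefore $Z_N\le K(\varepsilon+|\xi-\xi'|)$.

This has two consequences. Model error changes $x_N$ by at most $K\varepsilon$, so from now on we consider only the exact field. Also, the run with $v'_t=v_t-v_t(0)$ and $\xi'=0$ is identically zero. Comparing with it gives

$$|z_i|+|m_i|\le KR\quad(0\le i<N),\qquad|q_i|+|x_i|\le KR/t_i\quad(1\le i<N). \tag{19}$$

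**Step 2: The corrections are small.** Put $\delta_i=|\hat y_i-\bar y_i|$ and $w_i=|q_i|/\beta_i$. Step 4 of the algorithm gives $|m_i-\hat y_i|\le r_i\delta_i$.

Fix $1\le i\le N-2$ and let $f=\bar y_{i+1}-\hat y_i$. By Lemma 1 and (19),

$$|f|\le r_i\delta_i+KRh/t_i.$$

Let $\tau=\gamma_{i+1}/\kappa_{i+1}$. By (17),

$$\hat y_i=\operatorname{prox}_{i+1}(\hat y_i+\tau\lambda_i),\qquad\hat y_{i+1}=\operatorname{prox}_{i+1}(\hat y_i+\tau\lambda_i+f+\zeta),$$

where

$$\zeta=\frac{\bar q_{i+1}}{\kappa_{i+1}}-\tau\lambda_i=\frac{h\beta_{i+1}}{t_it_{i+1}\kappa_{i+1}}\lambda_i,\qquad|\zeta|\le\frac{Khw_i}{t_i^2}.$$

By (14), for some $0\preceq P\preceq I$,

$$\hat y_{i+1}-\bar y_{i+1}=-(I-P)f+P\zeta,\qquad\frac{q_{i+1}}{\kappa_{i+1}}=\tau\lambda_i+(I-P)(f+\zeta).$$

The vector $\zeta$ is a nonnegative multiple of $\lambda_i$, so $\tau|\lambda_i|+|\zeta|=|\bar q_{i+1}|/\kappa_{i+1}$. We obtain

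$$\delta_{i+1}\le r_i\delta_i+\frac{KRh}{t_i}+\frac{Khw_i}{t_i^2},\qquad w_{i+1}\le w_i+\frac{r_i\delta_i+KRh/t_i}{\beta_{i+1}}. \tag{20}$$

For $t_i\le3/4$, (19) gives $w_i\le KR/t_i$, so the forcing in the first recursion is at most $KRh/t_i^3$. Also $\delta_1=|q_1|/\kappa_1\le KRh/t_1^3$. Using $t_{i+1}\le2t_i$ and (15),

$$\delta_i\le KRh/t_i^5+KRN^2e^{-Nt_i^3/K}.$$

For $t_i\ge N^{-1/5}$, the last term is at most $KRh$.

For $i\ge i_0=\lceil N/2\rceil$, put $D_i=R+\max_{i_0\le l\le i}w_l$. Here $r_i\le1-1/K$, so the first recursion in (20) gives $\delta_i\le KhD_i$. Since $r_i\le K\beta_i\le2K\beta_{i+1}$, the second gives

$$D_{i+1}\le(1+Kh)D_i+KRh/\beta_{i+1}.$$

Writing $\ell(t)=\log(e/(1-t))$, we conclude that

$$\delta_i\le KRh\,\ell(t_i)/t_i^5,\qquad w_i\le KR\,\ell(t_i)/t_i\qquad(N^{-1/5}\le t_i<1). \tag{21}$$

**Step 3: Comparison with the flow.** Let $z^N$ be the piecewise linear interpolation of the $z_i$. By (16), (19) and (21),

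$$|\dot z^N(t)|\le KR\,\ell(t). \tag{22}$$

On $[t_i,t_{i+1})$ it satisfies $\dot z^N=(m_i-z^N)/\beta$. So it solves (5) with defect $e(t)=m_i-Y_t(z^N(t))$. Applying (6) with $y=\lambda=0$ shows that $|e(t)|\le KR$ for all $t$.

For $t_i\ge N^{-1/5}$, consider the curve $\tilde x(t)=z^N(t)-\gamma_t\lambda_i$ on this interval. It starts at $x_i$, has norm at most $KR/t_i$, and has speed at most $KR\,\ell(t)/t_i^2$. Lemma 1 gives

$$|M_t(\tilde x(t))-m_i|\le KRh\,\ell(t)/t_i^2.$$

Applying (6) to $(\hat y_i,\lambda_i)$ and using $|m_i-\hat y_i|\le\delta_i$ yields $|e(t)|\le KRh\,\ell(t)/t^5$. Therefore

$$\int_0^{1-h}\frac{|e(t)|}\beta\,dt\le KR\big(N^{-1/5}+hN^{4/5}+h\log^2N\big)\le KRN^{-1/5}.$$

By (7), $|z^N-z|\le KRN^{-1/5}$ on $[0,1-h]$.

The integrable speed bound (22) passes to the limit $z$. Hence $\Psi(\xi)=\lim_{t\to1}z(t)$ exists and $|z_N-\Psi(\xi)|\le KRN^{-1/5}$. Finally, since $\hat y_{N-1}\in S$,

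$$|x_N-z_N|\le|\hat y_{N-1}-m_{N-1}|\le KRh\log N.$$

This proves the estimate. As $x_N\in S$ and $S$ is closed, $\Psi(\xi)\in S$. ∎

### E. Proof of Theorem 2

After a rotation and a translation, write $x=(u,\omega)\in\mathbb R^{d-k}\times\mathbb R^k$ with $S=\{\omega=0\}$. Define the unnormalized density

$$\rho_t(u)=\min_\omega\ p_t(u,\omega)\,e^{|\omega|^2/(2\beta^2)}.$$

By (2),

$$\rho_t(u)=(2\pi\beta^2)^{-d/2}\exp\Big(-\frac{|u|^2}{2\beta^2}+\min_\vartheta\Lambda_s(tu/\beta^2,\vartheta)\Big).$$

By Lemma 1 and the implicit function theorem, the minimizer is unique and $\rho_t$ is smooth on $[0,1)\times\mathbb R^{d-k}$. At $t=0$ it equals $(2\pi)^{-k/2}e^{-\mathcal I(b)}$ times the standard Gaussian density.

For $t>0$, the minimizer $\omega_t(u)$ solves $M_t^\omega(u,\omega)=0$, where superscripts denote components. This is condition (4). Hence $x(t)=(u(t),\omega_t(u(t)))$, and the $u$-component of (5) is

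$$\dot u=V_t(u):=v_t^u(u,\omega_t(u)),\qquad\Psi(\xi)=(u(1),0).$$

**Step 1: A transport equation.** At the minimizer, $v^\omega=-\omega/\beta$ and $\nabla_\omega\log p_t=-\omega/\beta^2$. The envelope theorem and the continuity equation give

$$\partial_t\log\rho_t=-\nabla\cdot v-v^u\cdot\nabla_u\log p_t-v^\omega\cdot\nabla_\omega\log p_t+\frac{|\omega|^2}{\beta^3}.$$

The last two terms cancel, and $\nabla_u\log p_t=\nabla\log\rho_t$. Thus

$$\partial_t\log\rho_t+V_t\cdot\nabla\log\rho_t=-\nabla\cdot v.$$

Let $G=\nabla v_t$ and $H=H_t$, evaluated at the minimizer. Implicit differentiation gives $\nabla\omega_t=-H_{\omega\omega}^{-1}H_{\omega u}$, so

$$\nabla\cdot v-\nabla\cdot V_t=\operatorname{tr}G_{\omega\omega}+\operatorname{tr}\big(G_{u\omega}H_{\omega\omega}^{-1}H_{\omega u}\big)=\operatorname{tr}\big(H_{\omega\omega}^{-1}(HG)_{\omega\omega}\big).$$

Now $P_t=H^{1/2}A^\top(AHA^\top)^{-1}AH^{1/2}$, and $G$ commutes with $H$. The right side is therefore $\chi_t:=\operatorname{tr}(P_tG)\in[-kL,kL]$. We have shown that

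$$\partial_t\rho_t+\nabla\cdot(\rho_tV_t)=-\chi_t\rho_t.$$

On compact subintervals of $[0,1)$, the field $V_t$ is smooth and globally Lipschitz, so its flow is a diffeomorphism. Integrating along characteristics gives, for continuous compactly supported $\varphi$,

$$\int\varphi\rho_t\,du=(2\pi)^{-k/2}e^{-\mathcal I(b)}\,\mathbb E\Big[\varphi(u(t))\,e^{-\int_0^t\chi_r\,dr}\Big]. \tag{23}$$

**Step 2: The limit $t\to1$.** Since $p$ is bounded, continuous and positive, for each $x$ we have

$$p_t(x)=t^{-d}\,\mathbb E\,p\Big(\frac{x-\beta X_0}t\Big)\to p(x),\qquad\beta\nabla\log p_t(x)=-\frac{\mathbb E[X_0\,p((x-\beta X_0)/t)]}{\mathbb E[p((x-\beta X_0)/t)]}\to0.$$

For $t\ge1/2$, the function $\omega\mapsto\log p_t(u,\omega)+|\omega|^2/(2\beta^2)$ has Hessian $tH_{\omega\omega}/\beta^2\succeq I/(K\beta^2)$. Hence

$$0\le\log p_t(u,0)-\log\rho_t(u)\le K|\beta\nabla\log p_t(u,0)|^2\to0.$$

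So $\rho_t(u)\to p(u,0)$, and $\rho_t\le2^d\sup p$. By Theorem 1, $u(t)$ converges for every seed. Dominated convergence on both sides of (23) gives (8) for these test functions, and hence as an identity of measures. Normalizing and using $e^{-kL}\le J\le e^{kL}$ gives (9). ∎

Taking $k=d$ in (8) and using Lemma 1 shows that $p(x)\le e^{dL}e^{-|x-\mathbb EX_1|^2/K}$. Since $g$ is bounded below, $\mu^g$ is well defined and sub-Gaussian.

### F. Proof of Proposition 2

Fix a time $t_0\in(0,1)$, with associated quantities $s_0,\beta_0,\gamma_0$. Put $\theta_0=z/\gamma_0$, $Y=Y_{t_0}(z)$ and $\Lambda=\Lambda_{s_0}$.

**Step 1: Slices of the posterior.** Consider the flow-matching model whose data law is $\nu=\mu_{s_0,\theta}$. This law has a bounded, continuous, positive density. Its posteriors at time $t$ are posteriors of $\mu$ at the time $t'$ defined by $s(t')=s_0+s(t)$. By (1) and (12), the eigenvalues of its velocity Jacobian lie in $[c_t-l_t,c_t+l_t]$, where

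$$c_t=\frac{\gamma_{t'}/\gamma_t-1}{\beta_t},\qquad l_t=L\,\frac{\beta_{t'}\gamma_{t'}}{\beta_t\gamma_t}\le L.$$

Using $1/\gamma=s+\sqrt s$ and $1/\beta=1+\sqrt s$, we find $|c_t|\le1+\sqrt{s_0}$. So $\nu$ satisfies Assumption 1. Moreover,

$$\frac{dt}{\beta_t\gamma_t}=\frac{ds}2=\frac{dt'}{\beta_{t'}\gamma_{t'}},\qquad\text{so}\qquad\int_0^1l_t\,dt=L\beta_0.$$

Apply (8) to $\nu$ with $\varphi=1$. The logarithm of its weight $J$ is within $kL\beta_0$ of $-k\int_0^1c_t\,dt$. By convex duality, its Cramér rate at $w$ is $\min_{Ay=w}\{\Lambda^*(y)-\theta\cdot y\}+\Lambda(\theta)$. Hence there is a constant $c$, independent of $\theta$ and $w$, such that

$$\Big|\log\int_{Ay=w}e^{\theta\cdot y-s_0|y|^2/2}p(y)\,d\mathrm{vol}+\min_{Ay=w}\{\Lambda^*(y)-\theta\cdot y\}-c\Big|\le kL\beta_0. \tag{24}$$

**Step 2: Integration over the slices.** Let

$$F(\theta)=\log\int e^{\theta\cdot y-s_0|y|^2/2}\mu^g(dy).$$

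This function is convex, and $\nabla F(\theta_0)=M_{t_0}^g(z)$. Let $\Phi$ be the objective in (3) minus its minimum value. With $\sigma^2=\gamma_0(1+\beta_0L)$, strong convexity gives $\Phi(y)\ge|y-Y|^2/(2\sigma^2)$. Therefore, for every $\zeta\in\mathbb R^d$,

$$\zeta\cdot(y-Y)-\Phi(y)\le\sigma^2|\zeta|^2-\Phi(y)/2. \tag{25}$$

The function $\phi(w)=\min_{Ay=w}\Phi(y)$ is convex and vanishes at $AY\in S_0$. Multiply the slice integrals by $e^{-C_0(w)}$ and integrate over $S_0$. Using (24) at $\theta_0+\zeta$ and at $\theta_0$, and then (25), we get

$$F(\theta_0+\zeta)-F(\theta_0)\le\zeta\cdot Y+\sigma^2|\zeta|^2+2kL\beta_0+\log\frac{\int e^{-\phi/2}}{\int e^{-\phi}}.$$

Both integrals are over the affine hull of $S_0$, which has dimension at most $k$. Convexity gives $\phi((w+AY)/2)\le\phi(w)/2$, so a change of variables bounds their ratio by $2^k$.

The left side is at least $\zeta\cdot M_{t_0}^g(z)$. Optimizing over $\zeta$ yields

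$$|M_{t_0}^g(z)-Y|^2\le4\sigma^2k(\log2+2L\beta_0)\le8k\gamma_0(1+\beta_0L)^2,$$

which is the first claim.

**Step 3: The log-concave case.** Take $\lambda$ from (4), so that $\nu=\mu_{s_0,\theta_0-\lambda}$ has mean $Y$. The retrained posterior $\nu'$ is obtained by weighting the density of $\nu$ by $e^{-\tilde g}$ on the affine hull of $S$, where

$$\tilde g(y)=g(y)-g(Y)-\lambda\cdot(y-Y)\ge0.$$

This function depends only on $Ay$, because $\lambda\perp\ker A$.

Translate so that $Y=0$, and let $\bar m$ be the mean of $\nu'$. Project both laws onto the span of $\bar m$ and the rows of $A$, which has dimension $n\le k+1$. Strong log-concavity passes to marginals [20]. So the marginal of $\nu$ has density $e^{-U}$, with $U$ finite and $(\alpha+s_0)$-strongly convex. The marginal of $\nu'$ has density proportional to $e^{-\psi}$, where $\psi=U+\tilde g$, on a linear subspace of dimension at most $n$.

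We use the classical dilation argument for log-concave densities. For $0<\tau<1$, the inequality $\psi(\tau y)\le\tau\psi(y)+(1-\tau)\psi(0)$ gives

$$\mathbb E_{\nu'}e^{(1-\tau)(\psi-\psi(0))}\le\tau^{-n}.$$

Jensen's inequality and $\tau\uparrow1$ give $\mathbb E_{\nu'}\psi\le\psi(0)+n$. Hence

$$\mathbb E_{\nu'}U\le U(0)+n\le\mathbb E_\nu U+n.$$

On the other hand, for independent $X\sim\nu$ and $X'\sim\nu'$, almost surely

$$U(X')\ge U(X)+\nabla U(X)\cdot(X'-X)+\tfrac{\alpha+s_0}2|X'-X|^2.$$

Integration by parts gives $\mathbb E\nabla U(X)=0$ and $\mathbb E[\nabla U(X)\cdot X]=n$. Thus $\mathbb E_{\nu'}U\ge\mathbb E_\nu U-n+(\alpha+s_0)|\bar m|^2/2$. Combining the two bounds gives $|\bar m|^2\le4n/(\alpha+s_0)$. ∎

### G. Proof of Theorem 3

The retrained trajectory solves $\dot z^g=(M_t^g(z^g)-z^g)/\beta$ with $z^g(0)=\xi$. This field is smooth on $[0,1)\times\mathbb R^d$ because $\mu^g$ is sub-Gaussian. The trajectory solves (5) with defect $M_t^g-Y_t$. By (7) and Proposition 2,

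$$|z^g(t)-z(t)|\le e^L(1+L)\sqrt{8k}\int_0^1r^{-1/2}dr\le6(1+L)e^L\sqrt k.$$

In particular, $z^g$ exists on all of $[0,1)$.

To see that it converges, fix $t_0<1$. The flow of (5) is a bijection up to time $t_0$, so some solution of (5) passes through $(t_0,z^g(t_0))$. That solution converges as $t\to1$ by Theorem 1. By (7), after time $t_0$ it stays within $K\sqrt k\,(1-\sqrt{t_0})$ of $z^g$. Letting $t_0\uparrow1$ shows that $T^g(\xi)=\lim_{t\to1}z^g(t)$ exists. This proves (10).

A weakly continuous probability solution of the continuity equation, with a locally Lipschitz field that is integrable against it, is the pushforward of its initial law by the flow [21, Proposition 8.1.8]. So for a Gaussian seed, $z^g(t)$ has the law of $tX+\beta X_0$ with $X\sim\mu^g$. Hence $T^g(\xi)\sim\mu^g$. Coupling through the seed and applying Theorem 1 gives (11).

In the log-concave case, the Brascamp–Lieb inequality gives $\Sigma_s\preceq I/(\alpha+s)$. Put $n_t^2=\alpha\beta^2+t^2$. Then $Y_t$ is $t/n_t^2$-Lipschitz, and $(t/n_t^2-1)/\beta=\dot n_t/n_t$. By the second part of Proposition 2,

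$$\frac d{dt}|z^g-z|\le\frac{\dot n_t}{n_t}|z^g-z|+\frac{2\sqrt{k+1}}{n_t}.$$

Since $n_1=1$,

$$|T^g(\xi)-\Psi(\xi)|\le2\sqrt{k+1}\int_0^1\frac{dt}{n_t^2}=\pi\sqrt{\frac{k+1}\alpha}.\qquad∎$$

### H. Proof of Theorem 4

Under $\mu_d$, the posterior coordinates are independent, and each has variance

$$\frac{\eta^2}{1+s\eta^2}+\frac V{(1+s\eta^2)^2}\qquad\text{for some }V\in[0,1].$$

Multiplying by $1/\gamma=s+\sqrt s$ gives $H_t=I+O_\eta(\beta)$. So Assumption 1 holds with $L=L(\eta)$.

We use the following form of the PCP theorem [22, Proposition 2.1.2]. Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least an $\varepsilon_0$ fraction of the clauses. Fix a rational $\eta$ with $0<\eta\le\sqrt{\varepsilon_0}/60$.

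Given a formula with $k$ clauses, encode true and false by $+1$ and $-1$. For each clause with literals $l_1,l_2,l_3$, introduce two new coordinates $y,y'$ and impose

$$l_1+l_2+l_3+y+y'=1.$$

If the clause is satisfied, this equation has a solution with $y,y'\in\{\pm1\}$. Otherwise every such choice misses by at least $2$. We obtain $S=\{Bx=\mathbf1\}$ in dimension $d\le3k$. The matrix $B$ has rank $k$ and at most five nonzero entries in each row and column, so $\|B\|\le5$.

For a vertex $\sigma\in\{\pm1\}^d$, put $D(\sigma)=\operatorname{dist}(\sigma,S)^2/(2\eta^2)$, and let $Z=\sum_\sigma e^{-D(\sigma)}$. A sample $X$ from $\mu_d^S$ is obtained by drawing $\sigma$ with probability $e^{-D(\sigma)}/Z$, projecting it onto $S$, and adding $\eta\zeta$, where $\zeta$ is standard Gaussian in $\ker B$.

**Part (i).** Suppose that the formula is satisfiable. Then $Z\ge1$, so $\mathbb Ee^D=2^d/Z\le2^d$. Let $r(X)$ be the distance from $X$ to the nearest vertex. Since $r(X)^2/(4\eta^2)\le D/2+|\zeta|^2/4$,

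$$\mathbb E\,e^{r(X)^2/(4\eta^2)}\le2^{d/2}\,2^{d/2}\le8^k.$$

For any probability law $\nu\le e^k\mu_d^S$, Jensen's inequality then gives $\mathbb E_\nu r^2\le4\eta^2k(1+\log8)\le16\eta^2k$.

Suppose that the algorithm's output $X'$ can be coupled to $X\sim\nu$ with $\mathbb E|X'-X|\le\eta\sqrt k$. Round $X'$ to a nearest vertex $\sigma'$, so that $|\sigma'-X|\le r(X)+2|X'-X|$. Since $BX=\mathbf1$, the number $f$ of clauses falsified by $\sigma'$ satisfies $2\sqrt f\le|B(\sigma'-X)|\le5|\sigma'-X|$. Therefore

$$\mathbb E\sqrt f\le\tfrac52(4\eta+2\eta)\sqrt k\le\tfrac14\sqrt{\varepsilon_0k}.$$

By Markov's inequality, $f<\varepsilon_0k$ with probability at least $3/4$. This event can be checked in polynomial time and is impossible for a negative instance. So the algorithm decides the NP-hard problem.

**Part (ii).** For an affine subspace $E$ of codimension $k$, put $\mathcal V(E)=(2\pi\eta^2)^{k/2}\int_Ep\,d\mathrm{vol}$. Then $\mathcal V(S)=2^{-d}Z$. For a satisfiable formula, $\mathcal V(S)\ge8^{-k}$. For a negative instance, every vertex is at distance at least $2\sqrt{\varepsilon_0k}/5$ from $S$, so $\mathcal V(S)\le e^{-288k}$.

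The subspace $S'=\{x_1=\dots=x_k=1+10\eta\}$ satisfies $e^{-51k}\le\mathcal V(S')\le e^{-50k}$. For $\Gamma>0$, condition $\mu_{d+1}$ on

$$\big(S\times\{\Gamma\}\big)\cup\big(S'\times\{-\Gamma\}\big).$$

The last coordinate of $\mu_{d+1}$ has an even density. After conditioning, it therefore equals $\Gamma$ with probability at least $1-e^{-40}$ for a satisfiable formula, and $-\Gamma$ with at least that probability for a negative instance.

If the output is within $W_1$-distance $\Gamma/4$ of this law, the sign of its last coordinate decides the instance with probability greater than $2/3$. Taking $\Gamma$ to be an integer at least four times the claimed polynomial error bound completes the reduction. ∎
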